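# Counterfactual Identifiability via Optimal Transport: A Sharp Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when optimal transport (OT) mechanisms identify multivariate counterfactuals in Markovian causal models. De Sousa Ribeiro et al. (2025) fix a uniform exogenous prior and state that the counterfactual map is then identified and strictly monotone. Later examples show that this map can change with the prior, but not by how much. In dimension $d\ge3$ we prove a dichotomy. If two conditional laws differ by a shift and a scalar rescaling, every prior gives the same strictly monotone map. In all other cases, the counterfactuals compatible with the data are dense in the outcome domain, for every individual. The dichotomy fails for $d=2$. For a known prior, we show that monotonicity needs an extra hypothesis and find its sharp form. It holds when the mechanisms have condition number below $3+2\sqrt2$. Above this value, there are data for which no Markovian model of any kind has monotone counterfactuals.

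## 1 Introduction

Data reveal the law of an outcome under each treatment, but not how one individual's outcomes are paired across treatments (Pearl, 2009). For scalar outcomes, an increasing mechanism settles the pairing: individuals keep their quantile. For vector outcomes, De Sousa Ribeiro et al. (2025) replace increasing functions by OT maps. Their main result, Theorem 4.12, takes the prior to be uniform on the cube. It asserts that the counterfactual map is strictly monotone, and is offered as an identification guarantee.

Why does the *prior* matter? The exogenous noise is never observed, and OT mechanisms fit the data exactly under every prior. An answer is therefore supported by the OT assumption alone only if it survives a change of prior. In one dimension it always does. One might hope that in higher dimensions the answers at least stay close together when the treatment effect is small.

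This work shows that they do not. For $d\ge3$, a counterfactual is either determined exactly or can lie arbitrarily close to any outcome, and a simple property of the data decides which (Theorem 4.9). Smooth positive priors on the unit cube suffice to produce this range.

We also settle the question of monotonicity. As stated, Theorem 4.12 of De Sousa Ribeiro et al. (2025) has a linear counterexample (Appendix A). We replace it by a theorem valid for all absolutely continuous priors, whose constant cannot be improved by any other class of mechanisms (Theorem 4.3).

## 2 Related Work

Nasr-Esfahany et al. (2023) prove Markovian identification for scalar monotone mechanisms. For a fixed prior, uniqueness of the OT mechanism follows from Brenier (1991), and underlies vector quantile regression (Carlier et al., 2016). De Lara and Ganassali (2025) study the induced counterfactual map and observe that it depends on the prior; see also Baptista et al. (2026).

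Closest to our work is Braun et al. (2026). They give a Gaussian example in which two priors yield different OT counterfactuals. They also show that, without covariate heterogeneity, every outcome is a possible counterfactual when mechanisms are *arbitrary diffeomorphisms*. We obtain this conclusion, up to closure, within the OT class, and find all the exceptions. These exceptions are familiar from linearised OT: Aldroubi et al. (2020) show that only shifts and scalings commute with the OT embedding of every target law. There the reference is fixed and the data vary. Here the data are fixed, and the conclusion concerns each individual query.

Several ingredients are classical. For linear maps, the sufficient condition in Theorem 4.3(i) is due to Strang (1962), and our proof of that part is the operator-angle argument of Gustafson (1968). The new part is the converse over all causal models. Parallel cuts of equal mass come from the proof of the Brunn–Minkowski inequality by Hadwiger and Ohmann (1956). Cutting down to needles is the localisation idea of Payne and Weinberger (1960) and Lovász and Simonovits (1993). Our realisation of cuts by degenerating priors is in the spirit of Carlier et al. (2010), who obtain the Knothe map as a limit of Brenier maps.

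## 3 Preliminaries

### 3.1 Structural Causal Models

We study one assignment $X:=T(U;\mathbf{PA})$ of a structural causal model (SCM), with $X,U\in\mathbb R^d$. The model is *Markovian*: $U$ is independent of the parents $\mathbf{PA}$. The law $\rho$ of $U$ is the *prior*. For invertible mechanisms, the counterfactual of an observation $(\mathbf{pa},x)$ under $do(\mathbf{PA}:=\mathbf{pa}^*)$ is
$$T^*(x)=T\big(T^{-1}(x;\mathbf{pa});\mathbf{pa}^*\big).$$
The map $T^*$ is *strictly monotone* if $\langle T^*(x_1)-T^*(x_2),x_1-x_2\rangle>0$ whenever $x_1\ne x_2$.

### 3.2 Optimal Transport: Existence & Regularity

**Definition 3.1** (Regular Laws and Admissible Priors). A probability measure $\mu$ on $\mathbb R^k$ is *regular* if it has a density $f_\mu$ that vanishes outside a bounded open convex set $\Omega_\mu$, and is continuous and bounded between positive constants on $\Omega_\mu$. A prior is *admissible* if it is carried by $[0,1]^d$ and has a strictly positive $C^\infty$ density there.

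**Theorem 3.2** (Brenier, 1991; Caffarelli, 1992). *Let $\rho,\mu$ be regular laws on $\mathbb R^d$. There is a $\rho$-a.e. unique gradient of a convex function, $T_{\rho,\mu}=\nabla\phi$, that pushes $\rho$ to $\mu$. The potential $\phi$ is $C^1$ and strictly convex on $\Omega_\rho$, and $T_{\rho,\mu}:\Omega_\rho\to\Omega_\mu$ is a homeomorphism. If both densities are $C^\infty$, then $\phi\in C^\infty(\Omega_\rho)$ and $f_\mu(\nabla\phi)\det D^2\phi=f_\rho$.*

This map is also the time-1 map of the dynamic OT flow (Benamou and Brenier, 2000), so our results apply to both formulations.

A *homothety* is a map $h(z)=sz+c$ with $s>0$ a scalar. Two laws, or two sets, are *homothetic* if a homothety carries one to the other.

## 4 Counterfactual Identifiability: Theoretical Analysis

We treat known priors first and unknown priors second. All proofs are in Appendix B.

### 4.1 Problem Statement

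Fix two parent values with regular conditional laws $\mu=P_{X\mid\mathbf{PA}=\mathbf{pa}}$ and $\nu=P_{X\mid\mathbf{PA}=\mathbf{pa}^*}$. Any admissible prior $\rho$, together with the OT maps from $\rho$ to the conditional laws, gives an SCM that reproduces the data. Its counterfactual map is
$$T^*_\rho=T_{\rho,\nu}\circ T_{\rho,\mu}^{-1}:\Omega_\mu\to\Omega_\nu .$$

**Definition 4.1** (Identified Set). The identified set of $x\in\Omega_\mu$ is
$$\mathcal I(x)=\{T^*_\rho(x):\rho\text{ admissible}\}.$$

The counterfactual of $x$ is identifiable when $\mathcal I(x)$ is a single point. If $\mathcal I(x)$ is dense in $\Omega_\nu$, the model gives no nontrivial bound on any continuous function of it.

### 4.2 Monotonicity under a Known Prior

**Definition 4.2** (Condition Number). A map $\nabla\phi$ on an open convex set is *$\kappa$-conditioned* if, for some $\lambda>0$, both $\phi-\frac\lambda2|u|^2$ and $\frac{\kappa\lambda}2|u|^2-\phi$ are convex.

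**Theorem 4.3** (Sharp Monotonicity Threshold). *Let $d\ge2$, and let $\rho$ be any absolutely continuous prior on an open convex subset of $\mathbb R^d$.*

*(i) If $T(\cdot;\mathbf{pa})$ and $T(\cdot;\mathbf{pa}^*)$ are $\kappa_1$- and $\kappa_2$-conditioned and $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$, then $T^*$ is strictly monotone. In particular, this holds if $\kappa_1,\kappa_2<3+2\sqrt2$.*

*(ii) For each $\kappa>3+2\sqrt2$ there are finitely many linear $\kappa$-conditioned mechanisms $T(u;a)=M_au$, $a\in\mathcal A$, with the following property. Let $X:=g(\mathbf{PA},V)$ be any Markovian SCM with the same conditional laws, where $g$ and the noise $V$ are arbitrary. Let $V'$ be an independent copy of $V$. Then for some $a,b\in\mathcal A$,*
$$\mathbb P\big(\langle g(a,V)-g(a,V'),\,g(b,V)-g(b,V')\rangle<0\big)>0 .$$

**Remark 4.4.** For the uniform prior, the laws in (ii) are uniform on parallelepipeds and meet the hypotheses of De Sousa Ribeiro et al. (2025). Their monotonicity conclusion therefore cannot be restored by changing the mechanism or the noise.

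For a standard Gaussian prior, (i) can be checked on the data. Suppose each conditional density is $e^{-\Psi}$ on $\mathbb R^d$ with $0\prec\alpha I\preceq D^2\Psi\preceq\beta I$. The contraction theorem of Caffarelli (2000), applied in both directions, gives $\beta^{-1/2}I\preceq D^2\phi\preceq\alpha^{-1/2}I$. Hence $\beta/\alpha<17+12\sqrt2$ suffices in every dimension, and by (ii) this constant is optimal.

### 4.3 Identification under an Unknown Prior

We explore the identified set through an elementary operation on pairs of laws.

**Definition 4.5** (Matched Cut). Let $\mu,\nu$ be regular, $e\ne0$ and $t\in(0,1)$. There are unique *offsets* $p,q$ with
$$\mu(e\cdot z<p)=\nu(e\cdot z<q)=t.$$
The *cut* $(e,t)$ conditions $\mu$ and $\nu$ on these half-spaces. A *descendant* of $(\mu,\nu)$ is a pair obtained by finitely many cuts.

**Lemma 4.6** (Cuts as Limits of Priors). *Let $(\mu^-,\nu^-)$ and $(\mu^+,\nu^+)$ result from the complementary cuts $(e,t)$ and $(-e,1-t)$. For any admissible $\rho^-,\rho^+$ there are admissible $\rho_n$ such that, for both signs,*
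$$T^*_{\rho_n}(x)\to T_{\rho^\pm,\nu^\pm}\circ T^{-1}_{\rho^\pm,\mu^\pm}(x)\qquad\text{for every }x\in\Omega_{\mu^\pm}.$$

**Proposition 4.7** (Localisation by Cuts). *Let $d\ge3$, and let $\mu,\nu$ be regular and not homothetic. For every $x\in\Omega_\mu$ and every nonempty open $W\subset\Omega_\nu$, some descendant $(\mu',\nu')$ satisfies $x\in\Omega_{\mu'}$ and $\overline{\Omega}_{\nu'}\subset W$.*

**Remark 4.8.** The proof cuts the two laws down to parallel needles through $x$ and $W$. If the cross-sections have different shapes, further cuts can pair any position on one needle with any position on the other. If no such needles exist, the laws are forced to be homothetic. A cross-section needs two dimensions to have a shape, which is where $d\ge3$ enters.

These two results lead to our main theorem.

**Theorem 4.9** (Identifiability Dichotomy in Markovian SCMs). *Let $d\ge3$ and let $\mu,\nu$ be regular.*

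*(i) If $\nu=h_\sharp\mu$ for a homothety $h$, then $T^*_\rho=h$ for every admissible prior. All counterfactuals are identified, and the counterfactual map is strictly monotone.*

*(ii) Otherwise, $\mathcal I(x)$ is dense in $\Omega_\nu$ for every $x\in\Omega_\mu$. Moreover, for every $\varepsilon>0$ there are an admissible $\rho$ and points $x_1\ne x_2$ such that the angle between $x_1-x_2$ and $T^*_\rho(x_1)-T^*_\rho(x_2)$ exceeds $\pi-\varepsilon$.*

**Remark 4.10.** Four properties are thus equivalent: the laws are homothetic; all counterfactuals are identified; one counterfactual admits a nontrivial bound; $T^*_\rho$ is monotone for every admissible prior. Fixing the uniform prior loses no generality exactly in this case. For example, let $\mu$ be uniform on $(0,1)^3$ and $\nu$ uniform on $(0,1)^2\times(0,1.01)$. Then every individual can be sent arbitrarily close to every outcome.

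### 4.4 Planar Counterfactual Identifiability

In the plane, the criterion for identification is the same, but informative bounds can survive its failure.

**Proposition 4.11** (Planar Outcomes). *Let $d=2$ and let $\mu,\nu$ be regular.*

*(i) $T^*_\rho$ is the same for all admissible $\rho$ if and only if $\mu,\nu$ are homothetic.*

*(ii) Let $\mu,\nu$ be uniform on strictly convex domains of equal area. Let $z_\mu(\theta),z_\nu(\theta)$ maximise $\theta\cdot z$ over their closures. Then for all $x\in\Omega_\mu$ and all admissible $\rho$,*
$$|T^*_\rho(x)-x|\le\max_{|\theta|=1}|z_\nu(\theta)-z_\mu(\theta)|.$$

For the unit disc and the ellipse with semi-axes $s$ and $1/s$, this bound tends to $0$ as $s\to1$. The hypothesis $d\ge3$ in Theorem 4.9 is therefore necessary.

## 5 Conclusion

In three or more dimensions, the OT assumption alone identifies counterfactuals when the treatment shifts and uniformly rescales the outcome law. Otherwise it places no bound on any individual counterfactual, and all identifying power comes from what is assumed about the prior. When the prior is known, monotonicity is guaranteed below condition number $3+2\sqrt2$, and no model class can guarantee it above. Two questions remain: whether $\mathcal I(x)$ equals $\Omega_\nu$ in Theorem 4.9(ii), where we prove density, and how to describe $\mathcal I(x)$ exactly in the plane.

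# Appendices

## A Motivating Example: Failure of Monotonicity

Let $U$ be uniform on $[0,1]^2$, and set
$$T(u;0)=\begin{pmatrix}1&2\\2&5\end{pmatrix}u,\qquad T(u;1)=\begin{pmatrix}1&-2\\-2&5\end{pmatrix}u .$$
Both matrices are symmetric positive definite, so these are the OT maps onto two uniform laws on parallelograms. Take two individuals with $u_1-u_2=(\tfrac12,0)$. Their outcomes differ by $(\tfrac12,1)$ under parent value $0$, and by $(\tfrac12,-1)$ under parent value $1$. Hence
$$\langle T^*(x_1)-T^*(x_2),x_1-x_2\rangle=-\tfrac34 .$$
Adding an identity block gives the same example in every dimension $d\ge2$.

This contradicts the Euclidean inequality displayed in Theorem 4.12 of De Sousa Ribeiro et al. (2025). Their proof passes to an inner product weighted by $\partial_xT^{-1}$, and a remark in their appendix gives an additional condition for the Euclidean case. What holds without one is $\langle T^*(x_1)-T^*(x_2),u_1-u_2\rangle>0$, which restates the strict convexity of the second potential.

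## B Proofs: Counterfactual Identifiability

### B.1 The Monotonicity Threshold

*Proof of Theorem 4.3(i).* Let $\nabla\phi$ be $\kappa$-conditioned. Put $c=\lambda(\kappa+1)/2$, $r=\lambda(\kappa-1)/2$ and $\psi=\phi-\frac c2|u|^2$. Both functions $\frac r2|u|^2\pm\psi$ are convex, so $\nabla\psi$ is $r$-Lipschitz.

For $z=u_1-u_2\neq0$, the increment $\nabla\phi(u_1)-\nabla\phi(u_2)$ thus lies in the ball with centre $cz$ and radius $r|z|$. It is nonzero, and its angle with $z$ is at most
$$\arcsin\frac{\kappa-1}{\kappa+1}=2\arctan\sqrt\kappa-\frac\pi2 .$$
By the triangle inequality for angles, the increments of the two mechanisms form an acute angle if $\arctan\sqrt{\kappa_1}+\arctan\sqrt{\kappa_2}<3\pi/4$. By the addition formula for the tangent, this is the condition $(\sqrt{\kappa_1}-1)(\sqrt{\kappa_2}-1)<2$. ∎

For (ii), let $\omega$ be the uniform probability on $S^{d-1}$, and let $\operatorname{cap}(r)$ be the measure of a cap of angular radius $r$. We use the spherical isodiametric inequality: *a closed set $N$ of angular diameter at most $D<\pi$ has $\omega(N)\le\operatorname{cap}(D/2)$.* It follows from the spherical isoperimetric inequality (Schmidt, 1948), because $N$ misses the open $(\pi-D)$-neighbourhood of $-N$.

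*Proof of Theorem 4.3(ii).* Put $\beta=\arctan(\kappa\tan\frac\pi8)$. Since $\tan\frac{3\pi}8/\tan\frac\pi8=3+2\sqrt2<\kappa$, we can choose $\varepsilon>0$ with $\frac{3\pi}8+2\varepsilon<\beta$. Let $\mathcal A\subset S^{d-1}$ be a finite $\varepsilon$-net, and let $a(\theta)\in\mathcal A$ be a Borel choice of a point within angle $\varepsilon$ of $\theta$. Set $M_a=I+(\kappa-1)aa^\top$.

Write $\angle(z,\mathbb Ra)$ for the angle between a vector and a line. Then
$$\tan\angle(M_az,\mathbb Ra)=\kappa^{-1}\tan\angle(z,\mathbb Ra).\tag{1}$$
Let $D_a=g(a,V)-g(a,V')$. It has the law of $M_aZ$, where $Z$ is the difference of two independent samples of $\rho$. In particular, $D_a\ne0$ almost surely. Consider the random set
$$E=\{\theta\in S^{d-1}:\angle(D_{a(\theta)},\mathbb Ra(\theta))\le\pi/8\}.$$
By (1),
$$\mathbb P(\theta\in E)=\mathbb P\big(\angle(Z,\mathbb Ra(\theta))\le\beta\big)\ge\mathbb P\big(\angle(Z,\mathbb R\theta)\le\beta-\varepsilon\big).$$
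Integrating over $\theta$ gives $\mathbb E\,\omega(E)\ge2\operatorname{cap}(\beta-\varepsilon)$.

Suppose that almost surely $\langle D_a,D_b\rangle\ge0$ for all $a,b$. The set $\{D_a/|D_a|:a\in\mathcal A\}$ then has diameter at most $\pi/2$. Its closed $(\frac\pi8+\varepsilon)$-neighbourhood $N$ has diameter at most $\frac{3\pi}4+2\varepsilon<\pi$, and $E\subset N\cup(-N)$. So almost surely
$$\omega(E)\le2\operatorname{cap}(\tfrac{3\pi}8+\varepsilon)<2\operatorname{cap}(\beta-\varepsilon),$$
a contradiction. ∎

### B.2 Cuts as Limits of Priors

Replacing $\rho$ by $h_\sharp\rho$, for a homothety $h$, precomposes both OT maps with $h^{-1}$ and leaves $T^*_\rho$ unchanged. We may therefore use smooth positive priors on any closed axis-parallel cube. Write $Q=(0,1)^d$.

We also use the following fact (Rockafellar, 1970, Theorems 24.5 and 25.7). If differentiable convex functions converge pointwise to a finite $\phi$ on an open convex set, their gradients converge wherever $\phi$ is differentiable. The convergence is locally uniform if $\phi$ is differentiable everywhere.

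*Proof of Lemma 4.6.* Let $p$ be the offset for $\mu$. Choose $\rho_n$ smooth and positive on a cube containing $Q$ and $Q+ne$, within total variation distance $1/n$ of
$$t\rho^-+(1-t)\rho^+(\,\cdot-ne).$$
Let $T_n=\nabla\phi_n=T_{\rho_n,\mu}$, with $\phi_n$ vanishing at the centre of $Q$.

The $\phi_n$ are uniformly Lipschitz. Take any subsequence along which they converge on $Q$, to a convex function $\phi$, and put $\eta=(\nabla\phi)_\sharp\rho^-$. For continuous $0\le\chi\le1$,
$$t\int\chi(T_n)\,d\rho^-\le\int\chi\,d\mu+1/n.$$
Since $T_n\to\nabla\phi$ a.e. on $Q$, this gives $t\eta\le\mu$.

For $u,u'\in Q$, monotonicity of $T_n$ at the points $u$ and $u'+ne$ gives
$$e\cdot T_n(u'+ne)\ge e\cdot T_n(u)-C/n,\qquad C=\sqrt d\,\operatorname{diam}\Omega_\mu .$$
With $c_n=\sup_Qe\cdot T_n$, it follows that $\mu(e\cdot z\ge c_n-C/n)\ge1-t-1/n$. Hence $\limsup c_n\le p$. So $\eta$ is carried by $\{e\cdot z\le p\}$, a set of $\mu$-mass $t$. Together with $t\eta\le\mu$, this forces $\eta=\mu^-$.

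By Theorem 3.2, $\phi$ is the normalised potential of $T_{\rho^-,\mu^-}$. Thus the whole sequence converges, and $T_n\to T_{\rho^-,\mu^-}$ locally uniformly on $Q$. Likewise $T_{\rho_n,\nu}\to T_{\rho^-,\nu^-}$ locally uniformly.

Now let $x\in\Omega_{\mu^-}$ and $u=T_{\rho^-,\mu^-}^{-1}(x)$. The strictly convex function $\phi-\langle x,\cdot\rangle$ has its minimum at $u\in Q$. For large $n$, the function $\phi_n-\langle x,\cdot\rangle$ therefore has a minimiser $u_n\in Q$, and $u_n\to u$. Then $T_n(u_n)=x$, and
$$T^*_{\rho_n}(x)=T_{\rho_n,\nu}(u_n)\to T_{\rho^-,\nu^-}(u).$$
For the other sign, translate $\rho_n$ by $-ne$ and replace $(e,t)$ by $(-e,1-t)$. ∎

### B.3 Localisation by Cuts

For regular laws, write $\mu_n\Rightarrow\mu$ if the laws converge in total variation and their closed domains converge in Hausdorff distance. By convexity, each compact subset of $\Omega_\mu$ then lies in $\Omega_{\mu_n}$ for large $n$. Cuts have two basic properties.

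**(C1) Continuity.** Suppose $(\mu_n,\nu_n)\Rightarrow(\mu,\nu)$ and $t_n\to t\in(0,1)$. Then the offsets and the results of the cuts $(e,t_n)$ converge to those of the cut $(e,t)$. Indeed, the distribution function of $e\cdot z$ is continuous, and strictly increasing where its value lies in $(0,1)$. Also, intersecting a convex body with a half-space is Hausdorff continuous when the limiting intersection has interior.

**(C2) Invariance.** Applying one invertible linear map to both laws, or translating either law, carries descendants to descendants.

Fix $d\ge3$. We argue by induction on the dimension $k$ of a slice, keeping track of its thickness in the other $m=d-k$ directions.

**Definition B.1** (Linking). Let $\mu,\nu$ be regular on $\mathbb R^k$ and let $w\in(0,\infty)^m$. The *thickened pair* on $\mathbb R^d$ is
$$\mu\otimes\mathrm{Unif}\big((0,1)^m\big),\qquad\nu\otimes\mathrm{Unif}\Big(\prod_j(0,w_j)\Big).$$
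The triple $(\mu,\nu;w)$ *links* $x\in\Omega_\mu$ to $y\in\Omega_\nu$ if, for every open $W\ni y$, there are $\xi\in(0,1)^m$ and a descendant $(\mu',\nu')$ of the thickened pair with
$$(x,\xi)\in\Omega_{\mu'},\qquad\overline\Omega_{\nu'}\subset W\times\mathbb R^m .$$

**Lemma B.2** (Needles). *If $k=1$ and the entries of $w$ are not all equal, then $(\mu,\nu;w)$ links every $x$ to every $y$.*

*Proof.* Say $w_1<w_2$. Denote the coordinates by $z_0,z_1,\dots,z_m$, where $z_0$ carries $\mu$ and $\nu$. By (C2), rescale so that $(z_1,z_2)$ is uniform on $(0,1)^2$ on the $\nu$ side. On the $\mu$ side it is then uniform on $(0,a)\times(0,b)$ with $a>b$.

Choose $r>0$ with $[y-2r,y+2r]\subset W\cap\Omega_\nu$. Let $L$ be the length of $\Omega_\mu$, and take
$$\gamma=\min\{\nu(z_0<y-2r),\,\nu(z_0>y+r)\}>0,\qquad c=\frac{a-b}2,\qquad0<\delta<\min\Big\{1,r,\frac{c\gamma}L\Big\}.$$

First keep $z_1+z_2<(a+b)/2$ on the $\mu$ side and $z_1+z_2<1$ on the $\nu$ side. Both sets have mass $1/2$ by central symmetry. Next keep $z_2>1-\delta^2$ on the $\nu$ side, and the matching half-space on the $\mu$ side. These two cuts leave the laws of $z_0$ unchanged, and have the following effects.

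- On the $\nu$ side, $0<z_1<\delta^2$.
- On the $\mu$ side, the domain is $\Omega_\mu\times D$ with $D$ open and convex. Given $z_2$, the coordinate $z_1$ is uniform on $(0,\frac{a+b}2-z_2)$, an interval of length at least $c$. So $z_1$ has density at most $1/c$.

Below, masses refer to this pair, and $\mathbb P$ is its law on the $\mu$ side. Put $\ell=\delta z_0+z_1$. With two more cuts, keep $y-r<\ell/\delta<y+r$ on the $\nu$ side, and the matching slab $p_1<\ell<p_2$ on the $\mu$ side.

On the $\nu$ side, $z_0<\ell/\delta<z_0+\delta$. So the kept part has positive mass, and each of the two discarded parts has mass at least $\gamma$. On the closure of the kept part, $z_0\in[y-2r,y+r]\subset W$.

On the $\mu$ side, pick $p\in(p_1,p_2)$ and set $\zeta=p-\delta x$. The event $\ell<p$ has mass at least $\gamma$ and implies $z_1<\zeta+\delta L$. Hence
$$\mathbb P(z_1<\zeta)\ge\gamma-\delta L/c>0.$$
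Similarly $\mathbb P(z_1>\zeta)>0$. By convexity, $D$ contains a point $\xi$ with $\xi_1=\zeta$. Then $\ell(x,\xi)=p$, so $(x,\xi)$ survives all four cuts. ∎

Now let $k\ge2$ and write $z=(z',z_k)$. Suppose that
$$x=(x',0)\in\Omega_\mu,\qquad y=(y',0)\in\Omega_\nu,\qquad\mu(z_k>0)=\nu(z_k>0).\tag{2}$$
Call a sequence of cuts of $(\mu,\nu)$ *anchored* if its first cut keeps $\{z_k>0\}$ on both sides, and its later cuts keep open half-spaces $H_i\ni x$ and $H_i^*\ni y$. Put $P=\Omega_\mu\cap\bigcap_iH_i$ and $P^*=\Omega_\nu\cap\bigcap_iH_i^*$. The *traces* of the sequence are the open convex sets
$$F=\{z':(z',0)\in P\},\qquad G=\{z':(z',0)\in P^*\}.$$
Let $A=\int_Ff_\mu(z',0)\,dz'$ and $B=\int_Gf_\nu(z',0)\,dz'$. Let $\mu_F,\nu_G$ be the regular laws on $F,G$ with densities $f_\mu(\cdot,0)/A$ and $f_\nu(\cdot,0)/B$.

**Lemma B.3** (Slices). *If $(\mu_F,\nu_G;(A/B,w))$ links $x'$ to $y'$ for some anchored sequence, then $(\mu,\nu;w)$ links $x$ to $y$.*

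*Proof.* Given an open $W\ni y$, choose an open $W'\ni y'$ and $\delta>0$ with $W'\times(-\delta,\delta)\subset W$. The hypothesis provides a point $(\xi_0,\xi)\in(0,1)^{1+m}$ and a list $\mathcal L$ of cuts witnessing the link for $W'$.

For small $\varepsilon>0$, modify the anchored sequence as follows.

1. Let the first cut keep $z_k>-\varepsilon\xi_0$ on the $\mu$ side. It keeps some half-space $z_k>r_\varepsilon$ on the $\nu$ side.
2. Make the later cuts with their original directions and mass fractions. They define sets $P_\varepsilon,P^*_\varepsilon$ in place of $P,P^*$.
3. Finally keep $z_k<\varepsilon(1-\xi_0)$ on the $\mu$ side, and the matching half-space $z_k<r'_\varepsilon$ on the $\nu$ side.

By (C1), $r_\varepsilon\to0$ and the offsets in step 2 converge to the original ones. The hyperplane $z_k=0$ meets the open convex sets $P$ and $P^*$. Therefore the sections of $P_\varepsilon,P_\varepsilon^*$ at any heights tending to $0$ converge to $F,G$ in Hausdorff distance, and their indicators converge a.e.

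By dominated convergence, the remaining slab on the $\mu$ side has $\mu$-mass $\varepsilon(A+o(1))$. The other slab has the same $\nu$-mass. Since $P_\varepsilon^*$ contains a fixed ball around $y$, this forces $r'_\varepsilon\to0$. That mass is therefore also $(r'_\varepsilon-r_\varepsilon)(B+o(1))$, and so
$$(r'_\varepsilon-r_\varepsilon)/\varepsilon\to A/B .$$

Translate each slab so that it starts at height $0$, and divide $z_k$ by $\varepsilon$. The point $x$ becomes $(x',\xi_0)$. By convergence of the sections and continuity of the densities, the rescaled pair converges, in the sense $\Rightarrow$, to
$$\mu_F\otimes\mathrm{Unif}(0,1),\qquad\nu_G\otimes\mathrm{Unif}(0,A/B).$$
All these operations extend to the thickened pair, leaving its last $m$ coordinates untouched.

Now apply $\mathcal L$. By (C1), for small $\varepsilon$ the first resulting domain contains $(x',\xi_0,\xi)$, and the closure of the second lies in $W'\times\mathbb R^{1+m}$. Undo the rescaling using (C2). We obtain a descendant whose first domain contains $(x,\xi)$, and whose second has closure in $W'\times[r_\varepsilon,r'_\varepsilon]\times\mathbb R^m$. For small $\varepsilon$ this lies in $W\times\mathbb R^m$. ∎

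**Lemma B.4** (Rigidity). *Let $2\le k\le d$. If $(\mu,\nu;w)$ fails to link some $x$ to some $y$, then $\mu$ and $\nu$ are homothetic.*

*Proof.* We use induction on $k$.

*Step 1: a common hyperplane.* The function
$$e\mapsto\mu\big(e\cdot(z-x)>0\big)-\nu\big(e\cdot(z-y)>0\big)$$
is continuous and odd on the connected sphere $S^{k-1}$, so it has a zero. By (C2), we may assume (2). By Lemma B.3, no triple $(\mu_F,\nu_G;(A/B,w))$ arising from an anchored sequence links $x'$ to $y'$. Consequently, for every anchored sequence:

- if $k=2$, then $m\ge1$, and Lemma B.2 gives $A/B=w_1$;
- if $k\ge3$, the induction hypothesis shows that $F$ and $G$ are homothetic.

Let $F_0,G_0$ be the traces of the sequence consisting of the first cut alone. In both cases $G_0=sF_0+c$ for some $s>0$ and $c\in\mathbb R^{k-1}$, since for $k=2$ they are intervals. Put $h(z)=sz+(c,0)$. We will show that $\nu=h_\sharp\mu$.

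*Step 2: one trace cannot shrink alone.* Write $\sigma_F(v)=\sup_{z'\in F}v\cdot z'$. For $k=2$, call both unit vectors $v=\pm1$ *good*. For $k\ge3$, call a unit vector $v\in\mathbb R^{k-1}$ *good* if $\overline F_0$ has no $(k-2)$-dimensional face with outer normal $v$. The same is then true of $\overline G_0$. A convex body in $\mathbb R^{k-1}$ has at most countably many such faces, so all but countably many $v$ are good.

For good $v$, no anchored sequence has traces
$$\big(F_0\cap\{v\cdot z'<p\},\ G_0\big)\ \text{ with }p<\sigma_{F_0}(v),\qquad\text{or}\qquad\big(F_0,\ G_0\cap\{v\cdot z'<q\}\big)\ \text{ with }q<\sigma_{G_0}(v).\tag{3}$$
For $k=2$, exactly one of $A,B$ would be smaller than for $(F_0,G_0)$, which would change $A/B$. For $k\ge3$, exactly one trace would have a $(k-2)$-dimensional face with outer normal $v$, so the traces would not be homothetic.

*Step 3: supporting half-spaces are matched by $h$.* Let $\mu^+,\nu^+$ be the laws conditioned on $z_k>0$. For good $v$ and $\tau\in\mathbb R$, put
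$$H_{v,\tau}=\{v\cdot z'-\tau z_k<\sigma_{F_0}(v)\},\qquad\text{so that}\qquad h(H_{v,\tau})=\{v\cdot z'-\tau z_k<\sigma_{G_0}(v)\}.$$
These half-spaces contain $F_0\times\{0\}$ and $G_0\times\{0\}$ respectively.

Let $R$ be a finite intersection of half-spaces $H_{v,\tau}$. We claim that $\mu^+(R)=\nu^+(h(R))$, and that the conditional laws $\mu'=\mu^+(\cdot\mid R)$ and $\nu'=\nu^+(\cdot\mid h(R))$ result from an anchored sequence with traces $(F_0,G_0)$.

This holds for the empty intersection. Assume it for $R$, and add $H=H_{v,\tau}$. Let $e=(v,-\tau)$, and suppose that $\mu'(H)>\nu'(h(H))$. Choose $p<\sigma_{F_0}(v)$ so close to $\sigma_{F_0}(v)$ that
$$p>e\cdot x\qquad\text{and}\qquad t:=\mu'(e\cdot z<p)>\nu'(h(H)).$$
We have $t<1$, because $\{e\cdot z>p\}$ meets $F_0\times\{0\}\subset\overline\Omega_{\mu'}$. The cut $(e,t)$ has offset $q>\sigma_{G_0}(v)$ on the $\nu$ side. Appending it gives an anchored sequence with traces of the first type in (3), which is impossible. The reverse inequality leads in the same way to the second type.

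So $\mu'(H)=\nu'(h(H))$, and this value is positive because $x\in H\cap\overline\Omega_{\mu'}$. If it equals $1$, conditioning changes nothing. Otherwise, conditioning on $H$ and $h(H)$ is a cut that preserves both traces. This proves the claim.

*Step 4: these half-spaces determine the law.* Choose good vectors $v_1,\dots,v_k$ such that $v_1,\dots,v_{k-1}$ form a basis of $\mathbb R^{k-1}$ and $v_k=-v_1$. On $\{z_k>0\}$ define
$$\Phi_j(z)=\frac{v_j\cdot z'-\sigma_{F_0}(v_j)}{z_k},\qquad j=1,\dots,k.$$
The width $\sigma_{F_0}(v_1)+\sigma_{F_0}(-v_1)$ is positive, so $\Phi_1+\Phi_k$ determines $z_k$. The values $\Phi_1,\dots,\Phi_{k-1}$ then determine $z'$. Thus $\Phi$ is a homeomorphism onto its image.

Within $\{z_k>0\}$, the set $\{\Phi_j<\tau\}$ coincides with $H_{v_j,\tau}$. By Step 3, $\Phi$ has the same joint distribution function under $\mu^+$ and under $(h^{-1})_\sharp\nu^+$. Hence $\nu^+=h_\sharp\mu^+$.

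Reflecting $z_k$ leaves $F_0$, $G_0$ and $h$ unchanged, so the same conclusion holds on $\{z_k<0\}$. By (2), $\nu=h_\sharp\mu$. ∎

*Proof of Proposition 4.7.* Apply Lemma B.4 with $k=d$ and $m=0$. A pair that is not homothetic links $x$ to any $y\in W$, which gives the required descendant. ∎

### B.4 The Identifiability Dichotomy

*Proof of Theorem 4.9.* (i) If $T_{\rho,\mu}=\nabla\phi$ and $h(z)=sz+c$, then $h\circ T_{\rho,\mu}=\nabla(s\phi+c\cdot u)$ pushes $\rho$ to $\nu$. By uniqueness it equals $T_{\rho,\nu}$, so $T^*_\rho=h$. This argument holds in every dimension.

(ii) Fix $x\in\Omega_\mu$ and a nonempty open $W\subset\Omega_\nu$, and take the descendant given by Proposition 4.7. Its identified set at $x$ is nonempty and lies in $W$. By Lemma 4.6, a cut that keeps $x$ can only shrink the closure of the identified set at $x$. So $\overline{\mathcal I(x)}$ meets $W$, which proves density.

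For the last assertion, take any pair of complementary cuts, with halves $(\mu^\pm,\nu^\pm)$ and sections
$$\Sigma=\Omega_\mu\cap\{e\cdot z=p\},\qquad\Sigma^*=\Omega_\nu\cap\{e\cdot z=q\}.$$
A homothety carrying $\mu^\pm$ to $\nu^\pm$ maps $\Sigma$ onto $\Sigma^*$, and at most one homothety does so. If both halves were homothetic pairs, then $(\mu,\nu)$ would be one too. So we may assume that $(\mu^-,\nu^-)$ is not.

Fix $\bar x\in\Sigma$. If $\nu^+=h_\sharp\mu^+$ for a homothety $h$, put $\bar y=h(\bar x)$. Otherwise take any $\bar y\in\Sigma^*$. Choose $v\ne0$ with $\bar x+v\in\Sigma$ and $\bar y-v\in\Sigma^*$.

By density for the pair $(\mu^-,\nu^-)$, some prior $\rho^-$ sends a point $x_1\in\Omega_{\mu^-}$ near $\bar x+v$ to a point near $\bar y-v$. By density or by (i), some prior $\rho^+$ sends a point $x_2\in\Omega_{\mu^+}$ near $\bar x$ to a point near $\bar y$. Lemma 4.6 gives a single admissible $\rho$ that does both for $(\mu,\nu)$. So $x_1-x_2$ and $T^*_\rho(x_1)-T^*_\rho(x_2)$ can be made arbitrarily close to $v$ and $-v$ respectively. ∎

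### B.5 Planar Outcomes

*Proof of Proposition 4.11.* (i) Sufficiency was shown in B.4. Conversely, suppose that $T^*_\rho=S$ for all admissible $\rho$. By Lemma 4.6, $S$ maps each side of every cut into the matching side. So $e\cdot(x_1-x_2)>0$ implies $e\cdot(S(x_1)-S(x_2))>0$, for every $e$. Hence
$$S(x_1)-S(x_2)=s(x_1,x_2)(x_1-x_2)\quad\text{with }s(x_1,x_2)>0.$$
Summing around a nondegenerate triangle shows that its three factors agree. Any two segments are joined by a chain of such triangles, so $s$ is constant and $S$ is a homothety.

(ii) Choose priors $\rho_n$, smooth and positive on $[-2n,2n]^2$, that converge to $\rho$ in total variation. Write $\nabla\phi_n=T_{\rho_n,\mu}$ and $\nabla\psi_n=T_{\rho_n,\nu}$. The compactness argument of B.2, with $t=1$, shows that these maps converge on $Q$ to $T_{\rho,\mu}$ and $T_{\rho,\nu}$.

The areas are equal, so $\det D^2\phi_n=\det D^2\psi_n>0$. For $g=\psi_n-\phi_n$, this reads
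$$\operatorname{tr}\big(\operatorname{cof}(D^2\phi_n+D^2\psi_n)\,D^2g\big)=0 .$$
We now use the classical gradient maximum principle in two variables (Gilbarg and Trudinger, 2001, Chapter 12). In any orthonormal coordinates, the equation has the form $ag_{11}+2bg_{12}+g_{22}=0$, with smooth coefficients and $a>b^2$. Differentiating in the first variable shows that $\chi=g_1$ solves
$$a\chi_{11}+2b\chi_{12}+\chi_{22}+a_1\chi_1+2b_1\chi_2=0,$$
where subscripts denote derivatives. So every directional derivative of $g$ obeys the maximum principle. The maximum of $|\nabla g|$ over the disc $|u|\le n$ is therefore attained at a boundary point $n\theta_n$.

Pass to a subsequence with $\theta_n\to\theta$ and $\nabla\phi_n(n\theta_n)\to z\in\overline\Omega_\mu$. For $u\in Q$, divide the inequality
$$\langle\nabla\phi_n(n\theta_n)-\nabla\phi_n(u),\,n\theta_n-u\rangle\ge0$$
by $n$ and take the limit. This gives $\theta\cdot z\ge\theta\cdot T_{\rho,\mu}(u)$ for all $u\in Q$, so $z=z_\mu(\theta)$. Likewise $\nabla\psi_n(n\theta_n)\to z_\nu(\theta)$. Hence
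$$|T_{\rho,\nu}(u)-T_{\rho,\mu}(u)|\le|z_\nu(\theta)-z_\mu(\theta)|\qquad\text{for all }u\in Q.$$
Taking $u=T_{\rho,\mu}^{-1}(x)$ completes the proof. ∎

### B.6 Assumptions: Summary & Scope

**Regularity.** Bounded convex domains and two-sided density bounds are the assumptions of De Sousa Ribeiro et al. (2025, Lemma 4.6). We also require continuous densities, which is weaker than the Hölder continuity used in their proof.

**Priors.** Admissible priors meet all of these assumptions, and allowing more priors can only enlarge $\mathcal I(x)$. The priors built for Theorem 4.9(ii) depend on the query and may be far from uniform. The theorem therefore leaves room for bounds derived from quantitative knowledge of the prior, or from informative covariates as in Braun et al. (2026). We make no claims about non-Markovian models.
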